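# Sample Complexity of Covariance-Based Causal Identification: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy tails make a causal graph harder to learn from a sample covariance matrix. For Student's $t$ noise with $\nu>4$ degrees of freedom, Rathod et al. (2026) state that $\Omega(\gamma\, d\log d)$ samples are necessary, where $\gamma=1+3/(\nu-4)$. Their argument rests on Fano's inequality and Le Cam's theory of local asymptotic normality. We give a short proof that uses neither. The Cauchy–Schwarz inequality and a Gaussian integral yield the stated bound. One estimate of a characteristic function then yields its local form, with $d\log d$ improved to the optimal $d^2$. We also prove their window bound $T\ge\lceil d/r\rceil$ for methods based on environmental shifts, and show that it fails for general second-order methods.

## 1. Introduction

Causal discovery from second moments raises two questions: whether the population moments determine the graph, and how many samples are needed to find it. Rathod et al. (2026) address each with a theorem. Their Theorem 4.2 concerns the number $T$ of time steps needed when each step shifts at most $r$ of the $d$ noise variances. Their Theorem 4.5, the sample complexity result of their title and our main subject, states that every covariance-based estimator needs

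$$N=\Omega(\gamma\, d\log d),\qquad \gamma=1+\frac{3}{\nu-4}.\tag{1}$$

Their proof aims at the finer bound $N\gtrsim\gamma\, d\log d/\Delta^2$ for local alternatives whose covariances are $\Delta$ apart. Its difficult step is an expansion of the Kullback–Leibler (KL) divergence between laws of the sample covariance, which they attribute to differentiability in quadratic mean and Le Cam regularity. We show that this expansion is unnecessary.

This paper contributes the following.

- We prove (1) and the finer bound, with an absolute constant, both as $d\to\infty$ and as $\Delta\to0$ (Theorem 4.5). The first regime needs no limit theorem. In the second we obtain the exact order $\gamma d^2/\Delta^2$.
- We give a short proof of the window bound and its tightness for the statistics used in the original argument (Theorem 4.2). The printed claim about *all* second-order methods is false (Appendix B).

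Our two theorems carry the same numbers as their counterparts. No result of the source paper is assumed.

## 2. Related Works

**Lower bounds for structure learning.** Reducing graph recovery to a test among many graphs is standard (Ghoshal & Honorio, 2017; Gao et al., 2022). Our packing is the Varshamov–Gilbert construction, and Lemma 3.2 is a simple case of the known $\chi^2$ alternatives to Fano's inequality (Tsybakov, 2009; Guntuboyina, 2011).

**Gaussian limits of sample covariances.** Lemma 4.4 follows the classical Fourier proof of the local limit theorem (Feller, 1971, Ch. XV). Characteristic functions of weighted Gaussian quadratic forms also appear in Eldan & Mikulincer (2020). The idea of reading the tail penalty from the limiting variance is that of Rathod et al. (2026). Theirs is the only earlier argument for (1) that we know, and Table 1 compares it with ours.

**Identification from variance shifts.** Identification through heteroskedasticity is classical (Rigobon, 2003), and Rothenhäusler et al. (2015) recover causal graphs by diagonalizing covariance differences. The Hessian identity and the eigenvector argument in Appendix A are due to Montagna (2025); see Montagna & Locatello (2026) for general noise. Lemma 4.1 shortens the usual permutation step of Shimizu et al. (2006).

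*Table 1. Ingredients of the two arguments for the sample complexity bound.*

| | Rathod et al. (2026) | This paper |
|---|---|---|
| Testing step | Fano, mutual information, KL | Cauchy–Schwarz |
| Limit theory for (1) | Local asymptotic normality, KL expansion | None |
| Limit theory for the local form | The same | CLT and Fourier inversion |
| Tail factor | Fourth-moment tensor | One conditional variance |
| Local bound | $\gamma\, d\log d/\Delta^2$ | $\gamma d^2/\Delta^2$ |

## 3. Preliminaries

Throughout, $d\ge2$. Matrices carry the Frobenius inner product and norm $\|\cdot\|$, and $\mathrm{TV}$ is the total variation distance between laws.

### 3.1. Heavy-Tailed Noise

Let $Z\sim\mathcal N(0,I_d)$ and $W\sim\chi^2_\nu$ be independent. Put $Y=(\nu-2)/W$ and $\xi=\sqrt Y Z$. We write $t_\nu(0,\Sigma)$ for the law of $\Sigma^{1/2}\xi$, the Student distribution with covariance $\Sigma$. For $\nu>4$, the moments of $\chi^2_\nu$ give

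$$\mathbb EY=1,\qquad \mathbb EY^2=\frac{\nu-2}{\nu-4}\in\Big[\frac\gamma2,\gamma\Big],\qquad \mathbb EY^{-2}=\frac{\nu(\nu+2)}{(\nu-2)^2}\le6.\tag{2}$$

For i.i.d. samples $X_n=\Sigma^{1/2}\xi_n$, the matrix $\hat\Sigma_N=\frac1N\sum_nX_nX_n^\top$ satisfies

$$\sqrt N(\hat\Sigma_N-\Sigma)=\Sigma^{1/2}G_N\Sigma^{1/2},\qquad G_N=\frac1{\sqrt N}\sum_{n=1}^N(\xi_n\xi_n^\top-I).\tag{3}$$

### 3.2. Structural Equation Models and Recovery

A linear structural equation model (SEM) is $X=B^\top X+\epsilon$, where $\epsilon\sim t_\nu(0,D)$ with $D$ diagonal, and the support of $B$ is a directed acyclic graph. The class $\mathcal E_\Sigma$ consists of the graph estimators that are measurable functions of $\hat\Sigma_N$.

**Definition 3.1.** A *$\Delta$-family* is a finite set of linear SEMs with distinct graphs, whose covariances have eigenvalues in $[1/3,2]$ and are pairwise at least $\Delta$ apart. An estimator *recovers* the family if, under each member, it returns the true graph with probability at least $2/3$.

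The separation is the one used in the source's proof. The eigenvalue condition rules out lower bounds obtained by mere rescaling.

### 3.3. Temporal and Environmental Heterogeneity

This setting is needed only for the window bound. At time $t\in[T]$ in environment $i\in\{0,\dots,k\}$, the observation $X=f(S)$ has density $p_{t,i}$. The source vector $S$ is centered Gaussian or Student, with positive diagonal covariance $D_{t,i}$. The map $f$ is a fixed $C^2$ diffeomorphism of $\mathbb R^d$ arising from an acyclic causal model.

Let $J$ be the Jacobian of $f^{-1}$ at $x^*=f(0)$. We assume *faithfulness*: for $l\ne j$, $J_{jl}\neq0$ exactly when $l\to j$ is an edge. Define

$$\Omega_{t,i}=D_{t,i}^{-1}-D_{t,0}^{-1},\qquad \Psi_{t,i}=\nabla^2\log\frac{p_{t,0}}{p_{t,i}}(x^*).$$

We call the $\Psi_{t,i}$ the *shift matrices*. Source $j$ is *active* at time $t$ if $(\Omega_{t,i})_{jj}\ne0$ for some $i$. At most $r<d$ sources are active at each time.

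### 3.4. A Testing Inequality

For probability measures $P\ll Q$, put $\rho(P,Q)=\int(dP/dQ)^2\,dQ$. This quantity is multiplicative over product measures. Direct Gaussian integration gives

$$\rho\big(\mathcal N(0,\Sigma),\mathcal N(0,I)\big)=\prod_j(1-\mu_j^2)^{-1/2}\le e^{\|\Sigma-I\|^2}\quad\text{if }\|\Sigma-I\|^2\le\tfrac12,\tag{4}$$

$$\rho\big(\mathcal N(\theta,\Gamma),\mathcal N(0,\Gamma)\big)=e^{\langle\theta,\Gamma^{-1}\theta\rangle}.\tag{5}$$

In (4), the $\mu_j$ are the eigenvalues of $\Sigma-I$, and we used $-\log(1-x)\le2x$ on $[0,1/2]$.

**Lemma 3.2.** *Let $E_1,\dots,E_M$ be disjoint events, with $M\ge2$. If $P_b(E_b)\ge3/5$ and $\rho(P_b,Q)\le e^K$ for every $b$, then $K\ge(\log M)/100$.*

*Proof.* Some $b$ has $Q(E_b)\le1/M\le1/2$. By Cauchy–Schwarz,

$$\frac1{10}\le P_b(E_b)-Q(E_b)=\int_{E_b}\Big(\frac{dP_b}{dQ}-1\Big)dQ\le\sqrt{\frac{e^K-1}{M}}.$$

Hence $e^K\ge1+M/100\ge M^{1/100}$. ∎

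## 4. Identifiability and Sample Complexity

We first state the population result. Appendix A proves it together with the lemma it needs. Sections 4.1 and 4.2 do not depend on either.

**Lemma 4.1.** *If $\Lambda$ is diagonal with distinct diagonal entries, then the matrix $R=J^{-1}\Lambda J$ determines the causal graph.*

**Theorem 4.2.** *In the setting of Section 3.3:*

1. *If $T<\lceil d/r\rceil$, no method based on the shift matrices identifies the graph. Indeed, whatever the variances $D_{t,i}$, two faithful models with these variances have different graphs and equal shift matrices.*
2. *Suppose that $\Lambda_1,\Lambda_2$ are linear combinations of the $\Omega_{t,i}$, that $\Lambda_1$ is invertible, and that $\Lambda_1^{-1}\Lambda_2$ has distinct diagonal entries. Then the shift matrices determine the graph.*
3. *If $k\ge2$ and the active sets cover $[d]$, the hypothesis of part 2 holds for almost all values of the active shifts. So $T=\lceil d/r\rceil$ generically suffices when the union of the active sets grows maximally.*

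The hypothesis of part 2 is the form in which the source's proof uses its Distinct Variance Profiles assumption. For linear models the assumption also suffices as literally stated (Appendix B).

### 4.1. Fluctuations of the Sample Covariance

The next bound is not used in the lower bound. It shows that the lower bound is sharp.

**Proposition 4.3.** *The estimator that selects the member with covariance nearest to $\hat\Sigma_N$ recovers any $\Delta$-family once $N\ge96\,\gamma d^2/\Delta^2$. For Gaussian noise the same holds with $\gamma=1$.*

*Proof.* An error requires $\|\hat\Sigma_N-\Sigma\|\ge\Delta/2$, and hence $\|G_N\|^2\ge N\Delta^2/16$ by (3). On the other hand,

$$\mathbb E\|G_N\|^2\le\mathbb E\|\xi\|^4=d(d+2)\,\mathbb EY^2\le2\gamma d^2.$$

Markov's inequality finishes the proof. For Gaussian noise take $Y=1$. ∎

**Lemma 4.4.** *Fix $d$ and $\nu>4$. Then $\mathrm{TV}(G_N,G)\to0$, where $G$ is a centered Gaussian on the space of symmetric matrices whose covariance operator satisfies $\Gamma\succeq\gamma\,\mathrm{Id}$.*

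*Proof.* For symmetric $H$ with eigenvalues $h_j$, the variable $\langle H,\xi\xi^\top\rangle$ has the law of $Y\sum_jh_jZ_j^2$. Its variance is finite. It is at least the mean conditional variance given $Y$, which is $2\,\mathbb EY^2\,\|H\|^2\ge\gamma\|H\|^2$. By the central limit theorem, the characteristic function $\varphi_N$ of $G_N$ converges pointwise to that of a Gaussian $G$ as described.

Next, $|\mathbb Ee^{\mathrm iaZ_j^2}|=(1+4a^2)^{-1/4}$, and $\prod_j(1+x_j)\ge1+\sum_jx_j$ for $x_j\ge0$. Conditioning on $Y$ therefore gives

$$\big|\mathbb Ee^{\mathrm i\langle H,\xi\xi^\top\rangle}\big|\le\mathbb E\big(1+4Y^2\|H\|^2\big)^{-1/4}\le\big(1+\tfrac23\|H\|^2\big)^{-1/4}.$$

The last step is Jensen's inequality for the concave nondecreasing function $u\mapsto(u/(u+4\|H\|^2))^{1/4}$ at $u=Y^{-2}$, together with (2). Thus

$$|\varphi_N(H)|\le\Big(1+\frac{2\|H\|^2}{3N}\Big)^{-N/4}.$$

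The right side decreases with $N$ and is integrable in $H$ once $N>d(d+1)$. By dominated convergence and Fourier inversion, the density of $G_N$ converges pointwise to that of $G$. Pointwise convergence of probability densities implies convergence in total variation (Scheffé's lemma). ∎

### 4.2. Lower Bound for Covariance-Based Estimators

**Theorem 4.5.** *Let $c=1/20000$. For every $d\ge2$, $\nu>4$ and $0<\Delta\le1/4$, there is a $\Delta$-family such that any estimator in $\mathcal E_\Sigma$ that recovers it from $N$ samples satisfies:*

- *(a) $N\ge c\,d^2/\Delta^2$;*
- *(b) $N\ge c\,\gamma\,d^2/\Delta^2$ if $\Delta\le\Delta_0(d,\nu)$;*
- *(c) $N\ge c\,\gamma\,d\log d/\Delta^2$ if $d/\Delta\ge C_\nu$.*

*Here $\Delta_0(d,\nu)>0$ and $C_\nu<\infty$ depend only on the indicated parameters.*

Part (c) with $\Delta=1/4$ is (1), with an implied constant independent of $\nu$. Part (c) with $\Delta\to0$ is the local bound that ends the source's proof. A threshold depending on $\nu$ is unavoidable (Appendix C).

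*Proof.*

**Step 1: The family.** Split the variables into layers $U$ and $V$ of sizes $p=\lfloor d/2\rfloor$ and $q=\lceil d/2\rceil$. Put $m=pq\ge d^2/5$ and $\beta=\Delta\sqrt{2/m}$. Each $b\in\{0,1\}^{q\times p}$ defines an SEM with noise $t_\nu(0,I)$ and its own graph:

$$X_U=\epsilon_U,\qquad X_V=\beta\,bX_U+\epsilon_V,\qquad \Sigma_b=\begin{pmatrix}I&\beta b^\top\\ \beta b&I+\beta^2bb^\top\end{pmatrix}.$$

Keep a maximal set of matrices $b$ at pairwise Hamming distance greater than $m/4$, and let $M$ be its size. The balls of radius $m/4$ around them cover the cube. Each ball contains a fraction $\Pr(\mathrm{Bin}(m,\frac12)\le m/4)\le e^{-m/8}$ of it, by Hoeffding's inequality. Using also $\|\beta b\|^2\le2\Delta^2$, we get

$$\log M\ge d^2/40,\qquad \|\Sigma_b-I\|^2\le4\Delta^2+4\Delta^4\le5\Delta^2.\tag{6}$$

In particular $M\ge2$, and all eigenvalues lie in $[1/3,2]$. The off-diagonal blocks give $\|\Sigma_b-\Sigma_{b'}\|^2\ge2\beta^2m/4=\Delta^2$, so this is a $\Delta$-family.

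Fix an estimator that recovers it. Let $E_b$ be the event that it outputs the graph of $b$. These events are disjoint.

**Step 2: The dimension factor.** Write $X_n=\sqrt{Y_n}\,X_n'$ with $X_n'\sim\mathcal N(0,\Sigma_b)$ independent of $Y_n$. The estimator is a function of $(Y_n,X_n')_{n\le N}$. Let $P_b$ be the law of these pairs, and let $Q$ be their law with $I$ in place of $\Sigma_b$.

The $Y_n$ have the same law under both measures, so (4) and (6) give $\rho(P_b,Q)\le e^{5N\Delta^2}$. Lemma 3.2 yields $5N\Delta^2\ge d^2/4000$, which is (a).

**Step 3: The tail factor.** Put $\Theta_b=\sqrt N(\Sigma_b-I)$. By (3), the estimator is a function of

$$\sqrt N(\hat\Sigma_N-I)=\Theta_b+\Sigma_b^{1/2}G_N\Sigma_b^{1/2},$$

so we may regard the $E_b$ as disjoint sets of symmetric matrices. Total variation is invariant under invertible affine maps. Hence the distance from this statistic to $\Theta_b+G$ is at most

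$$\mathrm{TV}(G_N,G)+\mathrm{TV}\big(\Sigma_b^{1/2}G\Sigma_b^{1/2},\,G\big).$$

Fix $d$ and $\nu$, and let $\Delta\to0$. The first term tends to zero by Lemma 4.4, uniformly over all $N$ allowed by (a). The second tends to zero uniformly in $b$, because $\Sigma_b\to I$ by (6) and $G$ is a nondegenerate Gaussian. Choose $\Delta_0(d,\nu)$ so that the sum is at most $1/15$ whenever $\Delta\le\Delta_0$.

Now let $P_b$ be the law of $\Theta_b+G$, and let $Q$ be the law of $G$. Then $P_b(E_b)\ge2/3-1/15=3/5$. By (5), (6) and $\Gamma\succeq\gamma\,\mathrm{Id}$, we have $\rho(P_b,Q)\le e^{5N\Delta^2/\gamma}$. Lemma 3.2 yields $5N\Delta^2/\gamma\ge d^2/4000$, which is (b).

**Step 4: Combining the bounds.** If $d\ge\gamma\log d$, then (a) implies (c). Only finitely many $d$ remain. Take $C_\nu$ larger than $d/\Delta_0(d,\nu)$ for each of them, and (b) implies (c). ∎

Steps 1 and 2 alone prove (1), since $d^2\ge\gamma\,d\log d$ for large $d$. Step 3 proves the source's further conclusion that the penalty $\gamma$ is intrinsic. For small $\Delta$, the same graphs and covariances need at least $c\gamma d^2/\Delta^2$ Student samples, but only $96\,d^2/\Delta^2$ Gaussian samples by Proposition 4.3.

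## 5. Conclusion

The sample complexity bound follows from one testing inequality, applied to the underlying Gaussian samples and then to the Gaussian limit of the sample covariance. For small $\Delta$, the worst-case cost of covariance-based recovery over $\Delta$-families is $\Theta(\gamma d^2/\Delta^2)$, with absolute constants.

## 6. Limitations and Future Work

We have not made $\Delta_0(d,\nu)$ explicit, and it would be useful to know how the penalty sets in as $\Delta$ decreases. Like the original, Theorem 4.5 concerns one sample covariance and places no sparsity restriction on the graph. For restricted classes, Steps 2 and 3 still give the local bound $N\ge\gamma\log M/(500\Delta^2)$ for any $M\ge2$ models with distinct graphs and covariances within $\sqrt5\,\Delta$ of $I$. Finally, the necessity claim in Theorem 4.2 is narrower than the printed one, for the reason given in Appendix B.

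## Appendix A. Proof of the Window Bound

*Proof of Lemma 4.1.* In a causal order, $J$ and $J^{-1}$ are triangular, so $R_{jj}=\Lambda_{jj}$. Since $JR=\Lambda J$, row $j$ of $J$ spans the one-dimensional left kernel of $R-R_{jj}I$. By faithfulness, the support of that row consists of $j$ and its parents. ∎

*Proof of Theorem 4.2.* Up to a constant, the source log-density is $-g(u_{t,i})$, where $u_{t,i}=s^\top D_{t,i}^{-1}s$. Here $g(u)=u/2$ in the Gaussian case and $g(u)=\frac{\nu+d}2\log(1+\frac u{\nu-2})$ in the Student case. Jacobian determinants cancel in a density ratio, so

$$\log\frac{p_{t,0}}{p_{t,i}}(x)=\text{const}+g(u_{t,i})-g(u_{t,0}),\qquad s=f^{-1}(x).\tag{7}$$

Substituting $s=J(x-x^*)+o(\|x-x^*\|)$ gives

$$\Psi_{t,i}=2g'(0)\,J^\top\Omega_{t,i}J.$$

*Part 1.* Here $Tr<d$, so some source $j$ is never active, and $\Omega_{t,i}e_j=0$ for all $t,i$. Pick $l\ne j$. The linear models with $J=I$ and $J=I-e_je_l^\top$ then have the same shift matrices. The first has no edges, and the second has the edge $l\to j$.

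*Part 2.* Let $\Psi_1,\Psi_2$ be the corresponding combinations of the shift matrices. Then $\Psi_1^{-1}\Psi_2=J^{-1}\Lambda_1^{-1}\Lambda_2J$, and Lemma 4.1 applies. Any other model with the same shift matrices gives the same matrix $\Psi_1^{-1}\Psi_2$, with distinct eigenvalues, and so has the same graph.

*Part 3.* Take $\Lambda_i=\sum_t\Omega_{t,i}$ for $i=1,2$. Their $2d$ diagonal entries are sums over disjoint nonempty sets of active shifts. The hypothesis of part 2 therefore fails only on the zero set of a nonzero polynomial. ∎

In part 2, the point $x^*$ need not be known in advance: it is the only common critical point of the functions (7). At a critical point,

$$g'(u_{t,i})D_{t,i}^{-1}s=g'(u_{t,0})D_{t,0}^{-1}s.$$

Taking the inner product with $s$ gives $u_{t,i}=u_{t,0}$, because $ug'(u)$ is strictly increasing. Hence $\Omega_{t,i}s=0$. If this holds for all $t,i$, then $\Lambda_1s=0$, so $s=0$.

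## Appendix B. General Second-Order Methods Can Use Shorter Windows

Consider linear SEMs, the model of Section 3 of the source. Distinct Variance Profiles asks for two groups of regimes whose accumulated noise covariances $D_A,D_B$ have distinct diagonal ratios. The accumulated covariances of $X$ are $C_A=J^{-1}D_AJ^{-\top}$ and $C_B=J^{-1}D_BJ^{-\top}$, so

$$C_AC_B^{-1}=J^{-1}D_AD_B^{-1}J.$$

By Lemma 4.1, these second moments determine the graph, with no condition on $T$.

For example, take $d=2$, $r=1$, $T=1$, $k=2$ and $D_{1,i}=\mathrm{diag}(i+1,1)$. The second source is never shifted, so heterogeneity is insufficient in the source's sense. Environments 1 and 2 have the distinct variance ratios $2/3$ and $1$. All the printed hypotheses hold, and the graph is identified although $T<\lceil d/r\rceil=2$.

With a drifting baseline the gap can be arbitrarily large. The choice $D_{1,0}=I$ and $D_{2,0}=\mathrm{diag}(1,\dots,d)$ identifies the graph at $T=2$ for every $d$ and $r$.

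## Appendix C. The Threshold in Theorem 4.5 Is Necessary

**Proposition C.1.** *Fix $d$ and $\Delta$. There are $N_0$ and $\nu_0>4$ such that, for every $\nu\in(4,\nu_0)$, the nearest-covariance estimator recovers every $\Delta$-family from $N_0$ samples.*

*Proof.* As in Proposition 4.3, the estimator is correct when $\|\frac1N\sum_n\xi_n\xi_n^\top-I\|<\Delta/4$. At $\nu=4$, the vector $\xi$ still has covariance $I$. By the law of large numbers, this event then has probability above $3/4$ for some $N=N_0$.

The joint density of $\xi_1,\dots,\xi_{N_0}$ is continuous in $\nu$. By Scheffé's lemma, the probability stays above $2/3$ for $\nu$ near $4$. ∎

Since $\gamma\to\infty$ as $\nu\downarrow4$, no lower bound proportional to $\gamma$ can hold uniformly in $\nu$ while both $d$ and $\Delta$ stay fixed.
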